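\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\title{Exceptional energies in the Monge problem\\ for supercritical Ma\~n\'e potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{small}
\noindent Abstract:\\
For an absolutely continuous source, the Monge problem for a Ma\~n\'e potential has a solution at every supercritical energy. We ask how many energies are lost when the source is only known to have dimension at least $s$. Consider, on a compact surface, a smooth Tonelli Lagrangian whose extremals have a curvature that depends non-degenerately on the energy. If $s>3/2$, the energies at which some target admits no optimal map form a set of dimension at most $2-s$. A free particle on a rotating sphere attains this bound. A second example shows that the bound fails for $1<s<3/2$, and that all large energies can be lost when $s=4/3$. In dimension $n\geq3$, a source of full dimension can lose every energy. For sources of dimension close enough to $n$, existence is restored by almost every potential in a finite-dimensional family.\\

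\noindent R\'esum\'e:\\
Pour un Lagrangien dispersif sur une surface compacte et une source de dimension au moins $s>3/2$, les \'energies surcritiques o\`u le probl\`eme de Monge peut \^etre sans solution forment un ensemble de dimension au plus $2-s$. Des exemples montrent que les nombres $2-s$ et $3/2$ sont optimaux, et que l'\'enonc\'e est faux en dimension sup\'erieure.
\end{small}

\newpage

Let $M$ be a compact manifold of dimension $n\geq2$, let $c$ be a continuous function on $M\times M$, and let $\mu_0$ and $\mu_1$ be probability measures on $M$, the source and the target. The Monge problem asks for a Borel map $T$ with $T_\sharp\mu_0=\mu_1$ for which $\int c(x,T(x))\,d\mu_0$ is least. Such a map is called optimal.

For the Euclidean distance, optimal maps were obtained in \cite{EG,CFM,TW,Am}, and for Riemannian distances in \cite{FM}. Bernard and Buffoni \cite{BB} treated Finsler distances, in the form of supercritical Ma\~n\'e potentials, and Figalli \cite{Fi} removed the compactness assumption. In all these theorems the source is absolutely continuous. Bianchini and Cavalletti \cite{BC} work in geodesic spaces, under conditions on how the source spreads along the transport rays. For the square of a Riemannian distance, it is enough that $\mu_0$ vanish on sets of dimension $n-1$, see \cite{Gi}. For the distance itself no condition on the dimension can suffice, because a set of full dimension may meet each ray only once, see \cite{AP}.

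That counterexample is made for one particular cost. A Lagrangian, however, defines a whole family of costs, one for each supercritical energy, and its rays usually change with the energy. The theorem of \cite{BB} says that an absolutely continuous source is good for all of them. We show that, on surfaces, a non-degenerate Lagrangian and a source of dimension greater than $3/2$ are good for almost all of them, and we find the optimal bound on the dimension of the exceptions. We know of no earlier existence theorem for costs of distance type in which absolute continuity is replaced by a bound on the dimension.

The model is Falconer's estimate \cite{Fal}: a plane set of dimension $s>1$ has projections of positive length outside a set of directions of dimension $2-s$. Examples in the manner of Kaufman and Mattila \cite{KM} show that it is sharp. Peres and Schlag \cite{PS} extended it to transversal families of nonlinear projections, and Orponen \cite{Or} to slices. These results concern one family of foliations, smooth in the parameter. Here the target is chosen after the energy, so the rays depend on the energy in an arbitrary way. They also form only a Lipschitz lamination, and the source may be concentrated at their focal points. Transversality is replaced by a form of Sogge's cinematic curvature \cite{So}. Estimates for cinematic curves and fractal measures can be found in \cite{HKL,PYZ}; we shall not need them. Our examples show that the loss of transversality has a real effect: Falconer's exponent is correct above dimension $3/2$, and wrong below.

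\section{Introduction}

\subsection{Exceptional energies}
Throughout, $M$ is smooth, compact, connected and without boundary. The Lagrangian $L:TM\to\R$ is $C^\infty$ and Tonelli, that is, superlinear with positive definite Hessian in each fiber. We denote by $H$ its Hamiltonian and by $E=\partial_vL\cdot v-L$ its energy. The Ma\~n\'e potential at energy $k$ is
$$
c_k(x,x')=\inf\int\big(L(\gamma,\dot\gamma)+k\big)\,d\sigma ,
$$
where $\gamma$ runs over the curves of any duration from $x$ to $x'$. The energy $k$ is supercritical if it exceeds the critical value, which by \cite{CIPP} is
\begin{equation}\label{crit}
k_0=\inf_{f\in C^\infty(M)}\max_x H(x,df_x).
\end{equation}

Let $\Exc(\mu_0,\mu_1)$ be the set of $k>k_0$ for which there is no optimal map from $\mu_0$ to $\mu_1$ for the cost $c_k$. The set of \emph{exceptional energies} of $\mu_0$ is
$$
\Exc(\mu_0)=\bigcup_{\mu_1}\Exc(\mu_0,\mu_1),
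$$
the union being over all probability measures. By \cite{BB}, it is empty when $\mu_0$ is absolutely continuous. We write $\dim$ for Hausdorff dimension, and $\dim\mu_0$ for the infimum of the dimensions of the Borel sets of positive $\mu_0$-measure.

If $L=|v|^2/2$, all the costs $c_k$ are proportional, and nothing is gained by changing $k$. To exclude this, choose an auxiliary Riemannian metric. For $v\neq0$, let $\kappa(x,v)$ be the curvature vector at $x$ of the extremal with initial velocity $v$, and set
$$
D(x,v)=\frac{d}{d\lambda}\Big|_{\lambda=1}\kappa(x,\lambda v).
$$
\textbf{Dispersion.} We say that $L$ is \emph{dispersive at $x$} if, for every extremal $\gamma$ of supercritical energy with $\gamma(0)=x$, the field $D(\gamma,\dot\gamma)$ does not vanish to infinite order at time $0$.\medskip

For $k>k_0$ we have $E(x,0)<k$, and $E$ increases radially, so each direction contains exactly one vector of energy $k$. In a chart $x=(t,y)\in\R\times\R^{n-1}$, the extremals of energy $k$ along which $t$ increases are therefore the graphs of the solutions of a smooth equation
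\begin{equation}\label{ode}
y''=F(t,y,y',k).
\end{equation}
The vector $D$ is the image of $\partial_kF$ by a smooth linear isomorphism. In particular, dispersion does not depend on the auxiliary metric.

On a Riemannian surface, the magnetic Lagrangian $|v|^2/2+A_x(v)$ is dispersive wherever $dA\neq0$, since $\kappa$ is then a non-zero vector proportional to $1/|v|$. The mechanical Lagrangian $|v|^2/2-V(x)$ is dispersive wherever $\nabla V\ne0$ and the gradient line of $V$ has non-zero curvature. Indeed, $D$ is proportional to $\nabla V\cdot v^\perp$, and where this vanishes its time derivative is $\nabla^2V(v,v^\perp)\neq0$. In this case $c_k$ is the distance of the metric with conformal factor $2(k-V)$.

\subsection{The optimal bound on surfaces}

\begin{thm}\label{upper}
Let $M$ be a surface, and let $3/2<s\leq2$. Assume that $\dim\mu_0\geq s$ and that $L$ is dispersive at $\mu_0$-almost every point. Then
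$$\dim\Exc(\mu_0)\leq2-s.$$
In particular, for almost every $k>k_0$, the Monge problem with source $\mu_0$ and cost $c_k$ has a solution for every target.
\end{thm}

Neither the number $2-s$ nor the number $3/2$ can be improved. On the unit sphere $S^n\subset\R^{n+1}$, let $X=(-x_2,x_1,0,\dots,0)$, and call \emph{rotating sphere} the Lagrangian
$$
L(x,v)=\tfrac12|v-X(x)|^2 .
$$
Its critical value is $0$, and it is dispersive on $\Omega=\{0<|X|<1\}$, see Lemma \ref{sphere}.

\begin{thm}\label{lower}
(i) On the rotating sphere $S^2$, for each $s\in\,]1,2]$, there are a source $\mu_0$ supported in $\Omega$ with $\dim\mu_0\geq s$, and a single target $\mu_1$, such that $\Exc(\mu_0,\mu_1)$ is residual in $]0,\infty[$ and has dimension at least $2-s$.

(ii) There is a smooth Tonelli Lagrangian on the two-torus, dispersive on an annulus, with the following property. For each $s\in[4/3,3/2[$ there is a source $\mu_0$ supported in this annulus such that
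$$
\dim\mu_0\geq s,\qquad \dim\Exc(\mu_0)\geq5-3s>2-s .
$$
For $s=4/3$, the set $\Exc(\mu_0)$ contains all sufficiently large energies.
\end{thm}

We prove no upper bound when $4/3<s\leq3/2$. The dimension above which almost every energy is good, for all dispersive Lagrangians, is thus located in $[4/3,3/2]$ but not determined.

\subsection{Higher dimension}
The restriction to surfaces in Theorem \ref{upper} is also necessary.

\begin{thm}\label{high}
On the rotating sphere $S^n$, $n\geq3$, there are a source $\mu_0$ supported in $\Omega$ with $\dim\mu_0=n$, and a target $\mu_1$, for which there is no optimal map at any supercritical energy.
\end{thm}

With more parameters, absolute continuity can be relaxed in every dimension, and dispersion is not needed. We make no claim of optimality for the constants below.

\begin{thm}\label{potentials}
Embed the $n$-manifold $M$ in a Euclidean space, and let $\mV$ be the space of restrictions to $M$ of polynomials of degree at most $48n$. Assume that $\dim\mu_0>n-1/(576n^3)$. For Lebesgue almost every $V\in\mV$ such that $L+V$ has negative critical value, the Monge problem with source $\mu_0$ for the Ma\~n\'e potential $c_0$ of $L+V$ has a solution for every target.
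\end{thm}

\subsection{General convention}
The letter $C$ denotes constants which may change from line to line. For a function $\phi$ on $\R^j$ we write $\phi_\delta=\delta^{-j}\phi(\cdot/\delta)$, and sums over $\delta$ run over $1/2,1/4,\dots$. We fix a smooth even function $\zeta$ with $1_{[-1,1]}\leq\zeta\leq1_{[-2,2]}$, and set $d=n-1$.

A finite measure is \emph{$s$-Frostman} if balls of radius $r$ have mass at most $Cr^s$. If $\dim\mu_0>s$, then $\mu_0$ is a countable sum of $s$-Frostman measures, because the set where its upper $s$-density is infinite has zero $s$-dimensional measure.

Section \ref{rays} recalls what we use from \cite{BB}. Section \ref{fubini} replaces the Fubini theorem of that paper by one which applies to singular measures. The main estimate, in section \ref{two}, says that beams of rays of different energies are almost orthogonal at high frequency. Theorem \ref{upper} is deduced in section \ref{dimension}. The examples are built in section \ref{examples}, which depends only on section \ref{rays}. Theorem \ref{potentials} is proved in section \ref{last}.

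\section{Transport rays}\label{rays}
Fix $k>k_0$. By \eqref{crit}, there is a smooth function $f$ such that $L+k-df>0$. The results of \cite{BB}, which are stated for positive Lagrangians, therefore apply to $c_k$. Moreover, $c_k(x,x')-f(x')+f(x)$ is the distance of a smooth Finsler metric \cite{ISM}. Hence distinct points are joined by a minimizer, which is an extremal of energy $k$. If they are close, the minimizer is unique, and both it and $c_k$ depend smoothly on them.

A \emph{subsolution} is a function $u$ such that $u(x')-u(x)\leq c_k(x,x')$ for all $x,x'$. A non-constant curve is \emph{calibrated} by $u$ if its action for $L+k$ equals the increase of $u$ along it. A \emph{ray} is the image of a maximal calibrated curve. We denote by $\mK_\e\subset TM$ the set of initial velocities of the curves calibrated on $[0,\e]$.

\begin{prop}[\cite{Fa}; see {\cite[section 3]{BB}}]\label{lip}
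If a subsolution $u$ is differentiable at a point $x$ of a calibrated curve, then the velocity of the curve at $x$ is $\partial_pH(x,du_x)$. For each $\e>0$, consider the set of points $\gamma(0)$, where $\gamma$ is calibrated on $[-\e,\e]$. On this set, $u$ is differentiable and $du$ is Lipschitz.
\end{prop}

\begin{prop}[{\cite[section 5]{BB}}]\label{split}
For any probability measures $\mu_0,\mu_1$, there are a subsolution $u$ and a Borel set $\Lambda$ with the following properties. Each point of $\Lambda$ is the origin of a calibrated curve. Each ray meets $\Lambda$ in an at most countable set. If $\mu_0(\Lambda)=0$, then an optimal map exists.
\end{prop}

Here $\Lambda$ is the set where the distinguished plan of \cite{BB} splits mass. Absolute continuity is used there only to obtain $\mu_0(\Lambda)=0$. In the opposite direction, we have the following variant of the usual obstruction.

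\begin{lem}\label{obstruction}
Let $\mu_0$ be atomless and supported in a compact set $K$, and let $\Phi:K\to M\setminus K$ be continuous. Let $u$ be a continuous function on $K\cup\Phi(K)$ such that $u(x')-u(x)\leq c_k(x,x')$ on this set. Assume that equality holds when $x'=\Phi(x)$, and never holds for distinct points of $K$. Then there is no optimal map from $\mu_0$ to $\mu_1=(\mu_0+\Phi_\sharp\mu_0)/2$.
\end{lem}
\begin{proof}
Every transport plan costs at least $\int u\,d(\mu_1-\mu_0)$. This value is reached by leaving half of the mass at rest and moving the other half by $\Phi$. Since $\mu_0$ has no atom, it is also the infimum over maps \cite[Theorem 2.1]{Am}. An optimal map $T$ would thus satisfy $u(T(x))-u(x)=c_k(x,T(x))$ almost everywhere, and would be the identity almost everywhere on $T^{-1}(K)$. The restriction of $\mu_0$ to $T^{-1}(K)$ would then equal $\mu_1|_K=\mu_0/2$, which is impossible.
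\end{proof}

\section{Beams and Fubini theorem}\label{fubini}
We work in a chart $(t,y)\in\R\times\R^d$. A \emph{box} $\mB$ is a product of compact intervals in the space of directions $(t,y,y')$. The next definition adapts the transport beams of \cite{BB}.

\begin{defn}
A \emph{beam} in $\mB$, of energy $k$ and size $m$, consists of:
\begin{itemize}
\item a Borel family of solutions $\gamma_z:I_z\to\R^d$ of \eqref{ode}, with $(t,\gamma_z,\gamma_z')\in\mB$, where the $I_z$ are open intervals and $z$ runs over a Borel set $Z\subset\R^d$ of measure at most $m$;
\item a Borel map $\xi:\R^n\to\R^d$ with $|\xi|\leq m$ and $\int|\xi(t,y+h)-\xi(t,y)|\,dt\,dy\leq m|h|$ for all $h$.
\end{itemize}
A function $g:\R^n\to[0,1]$ is \emph{carried} by the beam if $g\,dt\,dy$ is the image of a measure $\omega(t,z)\,dt\,dz$ under $(t,z)\mapsto(t,\gamma_z(t))$, where the Borel weight $\omega$ is Lipschitz in $t\in I_z$ and satisfies
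$$
0\leq\omega\leq m,\qquad\int_{I_z}|\partial_t\omega|\,dt\leq m,\qquad
\gamma_z'(t)=\xi(t,\gamma_z(t))\ \text{ wherever }\omega>0 .
$$
We write $g\in\mG(k,m)$ if $g\leq\chi$ for some $m$-Lipschitz function $\chi$, and $g$ and $\chi$ are carried by the same beam in $\mB$ of energy $k$ and size $m$.
\end{defn}

\begin{defn}
A compact set $K$ is \emph{thin} for $(\mB,k)$ if there are $m$ and $g_j\in\mG(k,m)$ such that $\int g_j\to0$ and each $g_j$ equals $1$ almost everywhere on some neighborhood of $K$. A measure is \emph{diffuse} for $(\mB,k)$ if it vanishes on thin sets.
\end{defn}

A countable sum of diffuse measures is diffuse. Only the restriction of a measure to the projection of $\mB$ matters, so we can regard it as a compactly supported measure on $\R^n$.

\begin{lem}\label{criterion}
Let $\mu_\delta$ be non-negative bounded functions which converge weakly to $\mu$. If, for each $m$,
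$$
\sum_\delta\ \sup_{g\in\mG(k,m)}\Big|\int g\,(\mu_\delta-\mu_{2\delta})\Big|<\infty ,
$$
then $\mu$ is diffuse for $(\mB,k)$.
\end{lem}
\begin{proof}
For $K$ and $g_j$ as above, we have $\mu(K)\leq\liminf_{\delta\to0}\int g_j\mu_\delta$. This is at most $\|\mu_{\delta_0}\|_\infty\int g_j$ plus the sum of the terms of the series with $\delta<\delta_0$. Let $j\to\infty$, and then $\delta_0\to0$.
\end{proof}

\begin{prop}\label{fub}
Assume that $\dim\mu_0>n-1$ and that $\mu_0$ is diffuse for $(\mB,k)$. Let $u$ and $\Lambda$ be as in Proposition \ref{split}. Then $\mu_0$-almost no point of $\Lambda$ is the origin of a calibrated curve whose initial direction is interior to $\mB$.
\end{prop}
\begin{proof}
Fix $\e>0$ and $(x_0,v_0)\in\mK_\e$ with direction interior to $\mB$. By a countable covering, it is enough to treat the elements of $\mK_\e$ close to $(x_0,v_0)$.

\emph{We first complete the rays of $u$ so as to fill a neighborhood of $x_0$.}
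Let $x_1$ be the point reached from $(x_0,v_0)$ after a small time less than $\e$. Take a small open ball $U$ centered at $x_0$, and a small closed disk $S$ centered at $x_1$ in the hyperplane $t=t(x_1)$. Then $c_k$ is smooth near $\bar U\times S$, and the minimizers from $U$ to $S$ are graphs with directions in $\mB$. Set
$$
w(x)=\max_{x'\in S}\big(u(x')-c_k(x,x')\big).
$$
This is a subsolution on $M$, with $w\leq u$ everywhere and $w=u$ on $S$. If $(x,v)\in\mK_\e$ is close to $(x_0,v_0)$, its extremal meets $S$ before time $\e$, so that $w(x)=u(x)$. Let $U'$ be a smaller ball centered at $x_0$. It suffices to prove that
$$\Lambda'=\Lambda\cap U'\cap\{w=u\}$$
is negligible.

Call \emph{arc} a minimizer from a point $x\in U$ to a point of $S$ where the maximum defining $w(x)$ is reached. Arcs are calibrated by $w$. The part of an arc which follows one of its points in $U$ is again an arc. The function $w$ is semiconvex near $\bar U$. Consequently the set $\Sigma\subset U$ where it is not differentiable has dimension at most $n-1$, and $dw$ is continuous on $U\setminus\Sigma$ and has bounded variation in $U$. By Proposition \ref{lip}, a single arc starts at each $x\in U\setminus\Sigma$. Its initial slope $\xi(x)$ is a bounded Lipschitz function of $(x,dw_x)$. Extended by zero, $\xi$ has bounded variation in $\R^n$.

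\emph{The arcs form a beam.}
Choose a hyperplane $t=t_*$ strictly between $\bar U$ and $S$. Let $Z$ be the set of $z$ such that $(t_*,z)$ lies on an arc; it is $\sigma$-compact. For $x\in U\setminus\Sigma$, let $\pi(x)\in Z$ be given by the arc from $x$. The map $\pi$ is continuous. By Proposition \ref{lip} for $w$, the arcs through $(t_*,z)$ are parts of a single solution $\gamma_z$, and $\gamma_z'(t_*)$ is Lipschitz in $z$. Let $a(z)$ be the infimum of $t$ at the origins of these arcs, and let $I_z=\,]a(z),t_*[$. The function $a$ is Borel, since its strict sublevel sets are $\sigma$-compact.

The map $(t,z)\mapsto(t,\gamma_z(t))$ is Lipschitz. It is injective on $\{t\in I_z\}$, because its values there are interior points of calibrated curves. These values avoid $\Sigma$, and they cover $U$ except for the image of the graph of $a$, which is Lebesgue negligible. For almost every $z$, the approximate derivative $\partial_z\gamma_z$ solves the linearization of \eqref{ode}, with bounded data at $t_*$. Hence the Jacobian $J=|\det\partial_z\gamma_z|$ is bounded and Lipschitz in $t$, uniformly in $z$.

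Let $\chi:\R^n\to[0,1]$ be smooth, supported in $U$, and equal to $1$ on $U'$. For a continuous function $\varphi:\R^d\to\R$ and $\eta>0$, set
$$
g_\eta(x)=\chi(x)\,\zeta\Big(\frac{t-\varphi(\pi(x))}{\eta}\Big).
$$
By the area formula, $\chi$ and $g_\eta$ are carried by the beam, with weights $J\chi$ and $J\chi\,\zeta((t-\varphi(z))/\eta)$. The variations in $t$ of these weights are bounded independently of $\eta$. Thus $g_\eta\in\mG(k,m)$ for a fixed $m$, and $\int g_\eta\leq C\eta$.

\emph{Conclusion.}
An arc which starts in $\{w=u\}$ is calibrated by $u$, so it contains countably many points of $\Lambda$. Each fiber of $\pi$ in $\Lambda'\setminus\Sigma$ is covered by a sequence of such arcs, and is therefore countable. By the Lusin--Novikov theorem \cite[18.10]{Ke}, $\Lambda'\setminus\Sigma$ is a countable union of Borel sets on which $\pi$ is injective. Let $K$ be a compact subset of one of them. Then $t=\varphi\circ\pi$ on $K$ for some continuous $\varphi$. Since $\pi$ is continuous on $U\setminus\Sigma$, we have $g_\eta=1$ almost everywhere near $K$. So $K$ is thin, and $\mu_0(K)=0$. As $\mu_0(\Sigma)=0$, we get $\mu_0(\Lambda')=0$.
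\end{proof}

\section{Two beams of different energies}\label{two}
In this section and the next, $n=2$. We fix a box $\mB$ and a compact interval $I\subset\,]k_0,\infty[$ such that $\partial_kF>0$ on $\mB\times I$. Constants may depend on these data and on $m$.

\begin{prop}\label{orth}
Let $\Psi$ be smooth, supported in $[-1,1]$, with $\int\Psi=0$. If $k_1,k_2\in I$ and $g_i\in\mG(k_i,m)$, then, for $0<\delta\leq1$,
$$
\Big|\int g_1(t,y_1)\,g_2(t,y_2)\,\Psi_\delta(y_1-y_2)\,dt\,dy_1dy_2\Big|
\leq C\Big(1+\frac{|k_1-k_2|}{\delta}\Big)^{-1/2}.
$$
\end{prop}

The proof uses an interaction identity, of the kind employed for scalar conservation laws in \cite{GP}. Unless otherwise indicated, integrals in this section are taken in $(t,y_1,y_2)$, and objects with index $i$ are evaluated at $(t,y_i)$. We set $\Delta=k_1-k_2\geq0$, and
$$
Y=y_1-y_2,\qquad W=\xi_1-\xi_2,\qquad A=F(t,y_1,\xi_1,k_1)-F(t,y_2,\xi_2,k_2).
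$$
These are the relative position, slope and acceleration of two curves of the beams. There is a constant $c>0$ such that, when both directions are in $\mB$,
\begin{equation}\label{acc}
|A|\leq C(\Delta+|Y|+|W|),\qquad\text{and}\qquad A\geq c\Delta\ \text{ if }\ |Y|,|W|\leq2c\Delta .
\end{equation}
The integral in the proposition is always bounded, so we assume that $\delta\leq c\Delta$.

\begin{lem}\label{ibp}
For any functions $g_1,g_2$ carried by the two beams, and any $\Phi\in C^1(\R^2)$,
$$
\Big|\int g_1g_2\,\big(W\partial_Y\Phi(Y,W)+A\,\partial_W\Phi(Y,W)\big)\Big|\leq C\int_\R\Phi^*(Y)\,dY ,
$$
where $\Phi^*(Y)=\sup_W|\Phi(Y,W)|$.
\end{lem}
\begin{proof}
For almost every $t$, the map $z\mapsto\gamma_z(t)$ of the $i$-th beam sends $\omega_i(t,z)\,dz$ to $g_i(t,y)\,dy$. The integral is therefore equal to
$$
\int\omega_1(t,z_1)\,\omega_2(t,z_2)\,\frac{d}{dt}\Phi\big(\gamma_{z_1}-\gamma_{z_2},\gamma'_{z_1}-\gamma'_{z_2}\big)\,dt\,dz_1dz_2 .
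$$
Multiply each weight by $\min(1,j\dist(t,\partial I_z))$. The new weights are smaller, vanish at the ends, and have variation at most $3m$. We integrate by parts in $t$. In the term containing $\partial_t\omega_1$, we first integrate in $z_2$. Since $g_2\leq1$, this term is at most $\|\Phi^*\|_1\int|\partial_t\omega_1|\,dt\,dz_1\leq C\|\Phi^*\|_1$. The other term is symmetric. Now let $j\to\infty$.
\end{proof}

The next lemma says that the two beams are seldom tangent.

\begin{lem}\label{tangent}
For $\theta>0$, let $N(\theta)=\delta^{-1}\int g_1g_2\,1_{\{|Y|\leq\delta,\ |W|\leq\theta\}}$, where $g_i\in\mG(k_i,m)$. Then
$$N(\theta)\leq C\,\frac{\theta}{\Delta+\theta}.$$
\end{lem}
\begin{proof}
Since $N$ is bounded, we may assume that $\theta\leq c\Delta$. We apply Lemma \ref{ibp} to the Lipschitz majorants $\chi_1,\chi_2$, with
$$
\Phi(Y,W)=\delta^{-1}\zeta(Y/\delta)\,b(W),\qquad b(W)=\int_0^W\zeta(r/\theta)\,dr .
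$$
We have $\|\Phi^*\|_1\leq C\theta$ and $\partial_W\Phi\geq0$. By \eqref{acc}, $A\geq c\Delta$ on the support of $\partial_W\Phi$. Hence
$$
c\Delta N(\theta)\leq C\theta+\Big|\int\chi_1\chi_2\,\delta^{-2}\zeta'(Y/\delta)\,Wb(W)\Big| .
$$
If $\chi_1$ and $\xi_1$ were evaluated at $(t,y_2)$ instead of $(t,y_2+Y)$, the last integral would vanish, because $\int\zeta'=0$. The function $W\mapsto Wb(W)$ is $4\theta$-Lipschitz, and is bounded by $4m\theta$ for $|W|\leq2m$. For fixed $Y$, the replacement thus changes $\int\chi_1\chi_2Wb(W)\,dt\,dy_2$ by at most $C\theta|Y|$. The last integral is therefore bounded by $C\theta\int\delta^{-2}|\zeta'(Y/\delta)|\,|Y|\,dY\leq C\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{orth}]
Let $\theta=\sqrt{\delta\Delta}$. We split the integral by means of $\zeta(W/\theta)$ and $1-\zeta(W/\theta)$. The first part is at most $CN(2\theta)\leq C\theta/\Delta$.

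For the second part, let $\Psi_*$ be the primitive of $\Psi$ supported in $[-1,1]$, and take
$$
\Phi(Y,W)=\Psi_*(Y/\delta)\,\frac{1-\zeta(W/\theta)}{W}.
$$
Then $W\partial_Y\Phi=\Psi_\delta(Y)(1-\zeta(W/\theta))$ and $\|\Phi^*\|_1\leq C\delta/\theta$. The function $A\,\partial_W\Phi$ is supported in $\{|Y|\leq\delta,\ |W|\geq\theta\}$, where it is bounded by $C(\Delta+|W|)/W^2$. By Lemmas \ref{ibp} and \ref{tangent}, the second part is at most
$$
C\frac\delta\theta+C\sum_{j\geq0}\delta N(2^{j+1}\theta)\frac{\Delta+2^j\theta}{(2^j\theta)^2}\leq C\frac\delta\theta .
$$
Both $\theta/\Delta$ and $\delta/\theta$ are equal to $\sqrt{\delta/\Delta}$.
\end{proof}

\section{The dimension of the exceptional set}\label{dimension}

\begin{prop}\label{most}
Let $\mB$ and $I$ be as in section \ref{two}, and let $\mu$ be $s$-Frostman, with $3/2<s\leq2$. The set of $k\in I$ for which $\mu$ is not diffuse for $(\mB,k)$ has dimension at most $2-s$.
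\end{prop}
\begin{proof}
Fix $m$, and fix $\beta$ with $2-s<\beta<1/2$. This is where $s>3/2$ is needed. Let $\e=(\beta+s-2)/4$. Let $\phi$ be a smooth even probability density supported in $[-1/4,1/4]$. Denote by $P_\delta$ the convolution with $\phi_\delta$ in the variable $y$, and by $R_\delta$ the convolution with $\phi_{\delta^{1+\e}}$ in the variable $t$. Set $\mu_\delta=R_\delta P_\delta^2\mu$. We shall prove that the series of Lemma \ref{criterion} converges outside a set of energies of zero $\beta$-dimensional measure, which is enough. Write
$$
\mu_\delta-\mu_{2\delta}=(P_\delta-P_{2\delta})f+(R_\delta-R_{2\delta})P_{2\delta}^2\mu,
\qquad f=R_\delta(P_\delta+P_{2\delta})\mu .
$$

The second term is harmless at every energy. The kernel of $R_\delta-R_{2\delta}$ has a primitive bounded by $1$ and supported in $|t|\leq C\delta^{1+\e}$. So this term equals $\partial_tG$, with $\|G\|_\infty\leq C\delta^{s-1}$ and $\|\partial_yG\|_1\leq C\delta^\e$. For $g\in\mG(k,m)$, we have
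$$
\int g\,\partial_tG=\int\omega\,\frac d{dt}G(t,\gamma_z(t))\,dt\,dz-\int g\,\xi\,\partial_yG .
$$
After an integration by parts, this is $O(\delta^{s-1}+\delta^\e)$.

We turn to the first term. Since $\|f\|_1\leq C$ and $\|f\|_\infty\leq C\delta^{s-2-\e}$, we have $\|f\|_2^2\leq C\delta^{s-2-\e}$. Let $B_\delta$ be the set of $k\in I$ for which some $g_k\in\mG(k,m)$ satisfies
$$
|\langle f,h_k\rangle|>\delta^\e,\qquad\text{where } h_k=(P_\delta-P_{2\delta})g_k .
$$
Choose a maximal set $S\subset B_\delta$ such that each dyadic interval $J$ of length $|J|\geq\delta$ contains at most $(|J|/\delta)^\beta$ points of $S$. This set is finite. By maximality, each point of $B_\delta$ lies in a dyadic interval $J$ with $|J|\geq\delta$ and $2\,\#(S\cap J)\geq(|J|/\delta)^\beta$. The maximal intervals of this kind are disjoint, they cover $B_\delta$, and they satisfy
$$\sum|J|^\beta\leq2\delta^\beta\,\#S.$$

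Proposition \ref{orth}, applied to $\Psi=(\phi-\phi_2)*(\phi-\phi_2)$, gives, for each $k\in S$,
$$
\sum_{k'\in S}|\langle h_k,h_{k'}\rangle|\leq C\sum_{j\geq0}2^{j\beta}2^{-j/2}\leq C .
$$
The Gram matrix of $(h_k)_{k\in S}$ thus has bounded norm, and
$$
\delta^{2\e}\,\#S\leq\sum_{k\in S}\langle f,h_k\rangle^2\leq C\|f\|_2^2\leq C\delta^{s-2-\e}.
$$
Our covering of $B_\delta$ therefore satisfies $\sum|J|^\beta\leq C\delta^{\beta+s-2-3\e}=C\delta^\e$. It follows that the energies which belong to infinitely many $B_\delta$ form a set of zero $\beta$-dimensional measure. For all other energies, the series converges.
\end{proof}

It remains to deal with the zeros of $D$.

\begin{lem}\label{zeros}
Let $u$ be a subsolution on a surface. The elements of $\mK_\e$ at which $D$ has a zero of finite order along the flow form a set of dimension at most $1$.
\end{lem}
\begin{proof}
Locally we can view $D$ as a real function. Let $D^{(j)}$ be its $j$-th derivative along the Euler--Lagrange flow. The zeros of finite order lie on the hypersurfaces $\Sigma_j=\{D^{(j)}=0,\ D^{(j+1)}\neq0\}$, $j\geq0$, which are transverse to the flow.

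Let $(x_0,v_0)\in\mK_\e\cap\Sigma_j$, and let $S\subset M$ be a short curve which cuts its extremal transversally at time $\e/2$. The extremals of the nearby elements of $\mK_\e$ cross $S$ at a time in $[\e/4,3\e/4]$. By Proposition \ref{lip}, their velocity is a Lipschitz function of the crossing point. Following the flow back to $\Sigma_j$ is a smooth operation. So a neighborhood of $(x_0,v_0)$ in $\mK_\e\cap\Sigma_j$ is a Lipschitz image of a subset of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $3/2<s'<s$, and write $\mu_0$ as a countable sum of $s'$-Frostman measures. Choose countably many charts and products $\mB\times I$ as in section \ref{two}, whose interiors contain the direction and the energy of every vector with $E>k_0$ and $D\neq0$. The sign of $\partial_kF$ is adjusted by changing $y$ into $-y$. By Proposition \ref{most}, there is a set $B$ of dimension at most $2-s'$ such that, for each of these products, $\mu_0$ is diffuse for $(\mB,k)$ whenever $k\in I\setminus B$.

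Let $k>k_0$ be outside $B$. Let $\mu_1$ be any target, and let $u,\Lambda$ be given by Proposition \ref{split}. For each $x\in\Lambda$ there are $v$ and $j$ with $(x,v)\in\mK_{1/j}$. The points for which $D(x,v)\neq0$ are negligible by Proposition \ref{fub}. Those for which $D$ has a zero of finite order are negligible by Lemma \ref{zeros}. At the remaining points, $L$ is not dispersive. Hence $\mu_0(\Lambda)=0$, and an optimal map exists. We have proved that $\Exc(\mu_0)\subset B$, and we let $s'\to s$.
\end{proof}

\section{The examples}\label{examples}
We build sets which meet each curve of many foliations at most once. The idea is to write the first coordinate of a point into the fine digits of the second, in such a way that it can still be read after sliding along a curve.

\subsection{Lacunary sets}
Define powers of two by
$$
\e_1=1/2,\qquad\delta_j=2^{-1/\e_j},\qquad\e_{j+1}=\e_j\delta_j .
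$$
Note that $\e_j\to0$ and $\e_j=\delta_j^{o(1)}$. The following construction is classical.

\begin{lem}\label{cantor}
Let $J$ be a non-trivial compact interval, and let $0<\beta\leq1$. Let $P_j$ be a translate of $h_j\Z$, where $h_j=\delta_j^{\beta+o(1)}$. For $j_0$ large, the set
$$
\{x\in J:\ \dist(x,P_j)\leq\e_j\delta_j\ \text{ for all }j\geq j_0\}
$$
carries a probability measure which is $\beta'$-Frostman for every $\beta'<\beta$. The measure is a Borel function of the translations, and $j_0$ and the Frostman constants do not depend on them.
\end{lem}
\begin{proof}
Replacing $h_j$ by a multiple, we assume that $h_j\geq\delta_j$. Start from one interval of radius $\e_{j_0}$ in $J$, with mass $m_{j_0-1}=1$. At step $j$, in each interval of radius $\e_j$ already chosen, keep the first $\lceil\e_j/h_j\rceil$ subintervals of radius $\e_{j+1}$ centered on $P_j$, and share the mass equally among them. This is possible because $h_j=o(\e_j)$. Each receives a mass
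$$m_j\leq m_{j-1}h_j/\e_j\leq h_j/\e_j\leq C\e_{j+1}^{\beta'}.$$
For the limit measure, an interval of length $\ell\in[\e_{j+1},\e_j]$ has mass at most
$(2+\ell/h_j)m_j\leq2m_j+\ell m_{j-1}/\e_j\leq C\ell^{\beta'}$.
\end{proof}

Part (i) of the next proposition is in the spirit of \cite{KM}. Part (ii) exploits the large number of lattice points on a parabola, as do Elekes' grid examples in incidence geometry \cite{El} and the example which shows the sharpness of \cite[Theorem 1.1]{OPP}.

\begin{prop}\label{sets}
Let $1<s\leq2$. In every square of side less than $1$, there is a compact set $K$, carrying a probability measure of dimension at least $s$, with the following properties. Call $(a,b)\in\R^2$ \emph{resonant} if the map
$$(\tau,y)\longmapsto y-a\tau^2-b\tau\mod1$$
is injective on $K$.

(i) The set of $b$ such that $(0,b)$ is resonant is residual, and has dimension at least $2-s$ in every interval.

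(ii) If $4/3\leq s<3/2$, the set of $b$ such that $(a,b)$ is resonant for some $|a|\leq1/2$ has dimension at least $5-3s$ in every interval. For $s=4/3$, it is the whole line.
\end{prop}
\begin{proof}
Set
$$
\alpha=s-1,\qquad N_j=\e_j\delta_j^{-\alpha},\qquad Q_j=\lceil\delta_j^{2\alpha-1}\rceil,\qquad\tau_j=\frac1{2N_jQ_j}.
$$
Let $K$ be the set of points $(\tau,y)$ of the square such that, for all $j\geq j_0$,
\begin{equation}\label{K}
\dist\big(\tau,\tau_j+N_j^{-1}\Z\big)\leq\e_j\delta_j,\qquad
\dist\big(y,\delta_j(\tau+\Z)\big)\leq\e_j\delta_j .
\end{equation}
We apply Lemma \ref{cantor} in $\tau$ with $\beta=\alpha$, and then, for each $\tau$, in $y$ with $\beta=1$. Integrating the second family of measures against the first, we get a probability measure on $K$ which is $s'$-Frostman for all $s'<s$.

We claim that $(a,b)$ is resonant if, for infinitely many $j$, there are integers $l,m$ such that $a$ and $b$ are within $\e_j\delta_j$ of
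\begin{equation}\label{ab}
a_j=N_j^2\delta_j\,l\qquad\text{and}\qquad b_j=N_j\delta_j\,(m-l/Q_j).
\end{equation}
Indeed, for $\tau=\tau_j+i/N_j$ with $i\in\Z$, we have
$$
a_j\tau^2+b_j\tau=e_j+\delta_j(li^2+mi),\qquad e_j=a_j\tau_j^2+b_j\tau_j .
$$
In view of \eqref{K}, every point of $K$ then satisfies
$$
\delta_j^{-1}\big(y-a\tau^2-b\tau+e_j\big)\in\tau+\Z+O(\e_j).
$$
Since $\delta_j^{-1}$ is an integer, two points of $K$ with the same image have the same $\tau$ modulo $1$, up to $O(\e_j)$. As $j$ is arbitrarily large and the side of the square is less than $1$, they have the same $\tau$, and hence the same $y$.

To prove (i), take $l=0$. The pair $(0,b)$ is resonant if $\dist(b,N_j\delta_j\Z)\leq\e_j\delta_j$ infinitely often. The step $N_j\delta_j=\e_j\delta_j^{2-s}$ tends to $0$, so this holds on a residual set. For $s<2$, Lemma \ref{cantor} gives the dimension.

To prove (ii), let $h_j=N_j\delta_j/Q_j=\delta_j^{5-3s+o(1)}$. Consider the numbers $b$ such that, for all large $j$, we have $|b-n_jh_j|\leq\e_j\delta_j$ for some integer $n_j$. By Lemma \ref{cantor}, they form a set of dimension at least $5-3s$ in every interval. If $s=4/3$, then $h_j\leq\e_j\delta_j$, and every $b$ has this property.

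For such a number $b$, any integer $l\equiv-n_j\pmod{Q_j}$ gives $b_j=n_jh_j$ in \eqref{ab}, with a suitable $m$. The corresponding values of $a_j$ form an arithmetic progression of step $Q_jN_j^2\delta_j\leq2\e_j^2$. For large $j$, every interval of radius $\e_j$ thus contains an interval of radius $\e_{j+1}=\e_j\delta_j$ centered on one of these values. A nested sequence of such intervals in $[-1/2,1/2]$ provides $a$.
\end{proof}

\subsection{The rotating sphere}
Let $o=(0,\dots,0,1)$, let $\tau$ be the distance to $o$, and let $e^{\sigma X}$ be the flow of $X$.

\begin{lem}\label{sphere}
The rotating sphere has critical value $0$ and is dispersive on $\Omega$. For $k>0$, the function $u=-\sqrt{2k}\,\tau$ is a subsolution, and $u(o)-u(x)=c_k(x,o)$ for all $x$. If $x\neq x'$ and $u(x')-u(x)=c_k(x,x')$, then $e^{-\sigma X}x'$ lies on a minimizing geodesic from $x$ to $o$, where $\sigma=(\tau(x)-\tau(x'))/\sqrt{2k}$.
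\end{lem}
\begin{proof}
We have $H=|p|^2/2+p(X)$. Thus $H(x,0)=0$ and $H(o,\cdot)\geq0$, and $k_0=0$ by \eqref{crit}. If we write $\gamma(\sigma)=e^{\sigma X}\eta(\sigma)$, then $L(\gamma,\dot\gamma)=|\dot\eta|^2/2$. So $\gamma$ is an extremal exactly when $\eta$ is a geodesic, and, for $x\neq x'$,
$$
c_k(x,x')=\min_{\sigma>0}\Big(\frac{\rho_\sigma^2}{2\sigma}+k\sigma\Big),\qquad\rho_\sigma=\dist(x,e^{-\sigma X}x').
$$
The statements on $u$ follow from the inequalities $\rho_\sigma^2/(2\sigma)+k\sigma\geq\sqrt{2k}\,\rho_\sigma$ and $\rho_\sigma\geq\tau(x)-\tau(x')$, and from their cases of equality.

The covariant acceleration of an extremal with velocity $v$ is $2\nabla_vX-\nabla_XX$. Hence $D(x,v)$ is the component of $-2\nabla_wX/|v|^2$ normal to $v$, where $w=v-X$. The vector $\nabla_wX$ is orthogonal to $w$, because $X$ is a Killing field. When the energy $(|v|^2-|X|^2)/2$ is positive, we have $v\cdot w>0$. So $D=0$ if and only if $\nabla_wX=0$.

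Suppose that $D$ vanishes to infinite order along an extremal of positive energy issued from $x$. By analyticity, $X$ is then parallel along the great circle $\eta$. Since it is also a Jacobi field, it is tangent to $\eta$. Either $X(x)=0$, or the orbit of $x$ is a great circle and $|X(x)|=1$. In both cases, $x\notin\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower} (i)]
Use the coordinates $(\tau,y)$ on $S^2$, where $2\pi y$ is the longitude. Let $K$ and $\mu_0$ be given by Proposition \ref{sets}, in a square contained in $\Omega$. By Lemma \ref{sphere}, two points of $K$ with $u(x')-u(x)=c_k(x,x')$ have the same value of $y-b\tau$ modulo $1$, where $b=-1/(2\pi\sqrt{2k})$. If $(0,b)$ is resonant, they coincide, and Lemma \ref{obstruction} applies with $\Phi\equiv o$. The resulting target does not depend on $k$. Since $k\mapsto b$ is a diffeomorphism onto $]-\infty,0[$, Proposition \ref{sets} (i) ends the proof.
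\end{proof}

\begin{proof}[Proof of Theorem \ref{high}]
The function $y=|X|/\sin\tau$ is invariant under the flow of $X$, and is constant on the meridians ending at $o$. For $n\geq3$ it is not constant, so it is the last coordinate of a chart $(t_1,\dots,t_d,y)$ in $\Omega$. In a small cube of this chart, let $K$ be the set defined by
$$
\dist\big(y,\delta_j(t_{i}+\Z)\big)\leq\e_j\delta_j\qquad\text{whenever }j\geq j_0\text{ and }j\equiv i\ (\mathrm{mod}\ d).
$$
On $K$, the value of $y$ determines each $t_i$, so that $y$ is injective. Lebesgue measure in $(t_1,\dots,t_d)$, together with Lemma \ref{cantor} in $y$, gives a probability measure $\mu_0$ of dimension $n$ on $K$. For every $k>0$, two points of $K$ with $u(x')-u(x)=c_k(x,x')$ have the same $y$, by Lemma \ref{sphere}, and so they coincide. We conclude by Lemma \ref{obstruction}, with $\Phi\equiv o$.
\end{proof}

\subsection{A magnetic Lagrangian with parabolic extremals}
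\begin{proof}[Proof of Theorem \ref{lower} (ii)]
In the $(q,p)$-plane, choose a smooth closed convex curve $\Gamma$ of positive curvature, which surrounds the origin and contains the arc
$$q=1-p^2/2,\qquad|p|\leq1 .$$
Let $\mathcal N$ be the positively homogeneous function equal to $1$ on $\Gamma$. Let $H_0$ be a smooth function with positive definite Hessian, equal to $\mathcal N^2/2$ where $\mathcal N\geq1$. One can take a regularized maximum of $\mathcal N^2/2$ and of a small multiple of $1+q^2+p^2$. On the torus $\R^2/\Z^2$, with coordinates $(t,y)$, let $L$ be the Tonelli Lagrangian dual to
$$
H(t,y,q,p)=H_0\big(q,p+A(t)\big).
$$
Here $A$ is smooth and $1$-periodic, $A(t)=1/(2\sqrt t)$ on $[1/4,3/4]$, and $\max A$ is so large that the line $p=\max A$ misses $\Gamma$.

\emph{Dispersion.} For any smooth $f$, the derivative $\partial_yf$ vanishes somewhere on a circle $t=\mathrm{const}$ where $A$ is maximal. Hence $k_0\geq1/2$, by \eqref{crit}. For $k=r^2/2>k_0$, the level set $\{H_0=k\}$ is $r\Gamma$. By Hamilton's equations, the vector $P=(q,p+A(t))$ satisfies $\dot x=\nabla H_0(P)$ and $\dot P=A'(t)\dot x^\perp$. The Euclidean curvature of an extremal is therefore $A'(t)$ times the curvature of $r\Gamma$ at the point with outer normal $\dot x$. For a given direction, it is proportional to $A'(t)/r$. So $D\neq0$ at all supercritical energies over the annulus $1/4<t<3/4$.

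\emph{Calibration.} Let $r$ be large, and let $|a|\leq1/2$, so that $|ar+A|<r$. The function
$$
u(t,y)=ary+\int_0^t\Big(r-\frac{(ar+A(t'))^2}{2r}\Big)dt'
$$
solves $H(x,du)=k$ on $\R^2$. Thus $L+k\geq du$, with equality only for $v=\partial_pH(x,du)$. The integral curves of this vector field have slope $a+A/r\in\,]-1,1[$. For $1/4<t<3/4$, they are the curves
\begin{equation}\label{par}
y=a\tau^2+b\tau+\mathrm{const},\qquad\tau=\sqrt t,\quad b=1/r .
\end{equation}
For large $r$, the set $\{H(x,\cdot)\leq k\}$ lies between the disks of radii $r/C$ and $Cr$ centered at $0$. A minimizer from $x$ to $x'$ then has length at most $C^2|x-x'|$. Consequently there is a small disk $\mathcal D$ in the annulus, independent of $r$, such that minimizers between points of $\mathcal D$ stay in one simply connected part of the annulus. On $\mathcal D$, we thus have $u(x')-u(x)\leq c_k(x,x')$. For $x\neq x'$, equality holds exactly when $x'$ follows $x$ on a curve \eqref{par}.

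\emph{The measures.} Let $K$ and $\mu_0$ be given by Proposition \ref{sets} in the coordinates $(\tau,y)$, in a very small square at the center of $\mathcal D$. Let $b>0$ be small, and assume that $(a,b)$ is resonant for some $|a|\leq1/2$. Let $\Phi$ slide the points of $K$ forward along the curves \eqref{par}, up to a segment $t=\mathrm{const}$ of $\mathcal D$ located beyond $K$. Each of these curves meets $K$ at most once. Lemma \ref{obstruction} shows that $k=1/(2b^2)$ belongs to $\Exc(\mu_0)$. The theorem now follows from Proposition \ref{sets} (ii).
\end{proof}

\section{Almost every potential}\label{last}
We prove Theorem \ref{potentials}. Set $N=24n$ and $\e=1/(nN^2)=1/(576n^3)$. Let $\mu$ be $s$-Frostman, with $s>n-\e$. Fix $V_0\in\mV$ such that $L+V_0$ has negative critical value, and fix a direction at a point of $M$. Choose a chart in which this direction is $(t,y,y')=(0,0,0)$. We shall find a box $\mB$ around it such that, for almost every $V$ near $V_0$, the measure $\mu$ is diffuse for $(\mB,0)$ and the Lagrangian $L+V$. The theorem then follows from a countable covering and Propositions \ref{split} and \ref{fub}.

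Let $\gamma(t)=\gamma(t;z,V)$ be the extremal of zero energy of $L+V$, written as a graph, with $(\gamma(0),\gamma'(0))=z\in\R^{2d}$.

\begin{lem}\label{jets}
There are an interval $J$ around $0$ and a product of balls $\mathcal Z\times\mathcal W$ around $(0,V_0)$ with the following property. If $t_1,\dots,t_N\in J$ are $\eta$-separated, the map
$$(z,V)\longmapsto\big(\gamma(t_i),\gamma'(t_i)\big)_{1\leq i\leq N}$$
sends Lebesgue measure on $\mathcal Z\times\mathcal W$ to a measure with density at most $C\eta^{-2dN(N-1)}$.
\end{lem}
\begin{proof}
Let $\gamma_0=\gamma(\cdot\,;0,V_0)$. Perturb $V_0$ in the direction $t^j\,\ell\cdot(y-\gamma_0(t))$, with $\ell\in\R^d$. This function vanishes on $\gamma_0$. By the Euler--Lagrange equation, the first variation of $\gamma$ solves a linear equation of second order with zero initial data and source $t^j(B\ell+O(t))$. Here $B$ is a positive multiple of the $y$-block of $(\partial^2_{vv}L)^{-1}$, and is therefore invertible. The variation is thus $t^{j+2}B\ell/((j+1)(j+2))+O(t^{j+3})$.

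The $(2N-1)$-jet of $\gamma$ at $0$ depends only on $z$ and on the $(2N-2)$-jet of $V$ at $(0,\gamma(0))$, and $\mV$ contains all jets of that order. So the map from $(z,V)$ to this jet of $\gamma$ is a submersion at $(0,V_0)$.

Consider the $2N$ successive divided differences of $\gamma$ at the nodes $t_1,t_1,\dots,t_N,t_N$. They are smooth in $(t_1,\dots,t_N,z,V)$, and they reduce to the Taylor coefficients when all the $t_i$ vanish. For small $J$, $\mathcal Z$ and $\mathcal W$, they therefore send Lebesgue measure to a uniformly bounded density. By Newton's interpolation formula, the values $(\gamma(t_i),\gamma'(t_i))$ are obtained from them by a triangular linear map of determinant $\prod_{i<j}(t_j-t_i)^{4d}$.
\end{proof}

We may assume that $|\gamma'|\leq1$ on $J$. We choose $\mB$ so small that, for $V\in\mathcal W$, all the curves of beams in $\mB$ are restrictions of curves $\gamma|_J$ with $z\in\mathcal Z$.

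Let $\phi$ be a smooth compactly supported probability density on $\R^n$, and let $\mu_\delta=\phi_\delta*\phi_\delta*\mu$. The function $f=\delta^{n-s}(\mu_\delta-\mu_{2\delta})$ is the convolution of $\phi_\delta-\phi_{2\delta}$ with a uniformly bounded function of bounded support. In particular, $|f|\leq C$ and $|\nabla f|\leq C/\delta$. With $\ell=\delta^{2/3}$, set, for $|p|\leq1$,
$$
a(t,y,p)=\Big|\frac1\ell\int_0^\ell f(t+r,y+rp)\,dr\Big|,\qquad
\alpha(z,V)=\int_Ja\big(t,\gamma(t),\gamma'(t)\big)\,dt .
$$
Replacing $\gamma$ by its tangent over a length $\ell$ changes $f$ by $O(\ell^2/\delta)$. Hence, for every interval $J'\subset J$,
\begin{equation}\label{line}
\Big|\int_{J'}f(t,\gamma(t))\,dt\Big|\leq\alpha(z,V)+C\delta^{1/3}.
\end{equation}

At the frequency $\nu=(\nu_t,\nu_y)$, the square of the multiplier of the average which defines $a$ is at most $C/(1+\ell^2(\nu_t+p\cdot\nu_y)^2)$. Its integral over $|p|\leq1$ is at most $C/(\ell|\nu|)$. The square of the multiplier of $\phi_\delta-\phi_{2\delta}$ is at most $C\delta|\nu|$. By Plancherel's theorem, $\|a\|_2^2\leq C\delta/\ell$, and so $\|a\|_1\leq C\delta^{1/6}$.

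Let $\eta=\delta^\e$, and suppose that $\alpha(z,V)\geq\eta$. Since $a$ is bounded, removing $N$ intervals of length $2c\eta$ from $J$ lowers the integral by at most $\eta/2$, if $c$ is a small constant. The integral of $\prod_ia(t_i,\gamma(t_i),\gamma'(t_i))$ over the $c\eta$-separated $N$-tuples is therefore at least $(\eta/2)^N$. Integrating in $(z,V)$ and using Lemma \ref{jets}, we find that the set $\{\alpha\geq\eta\}$ has measure at most
$$
C\eta^{-N-2dN(N-1)}\|a\|_1^N\leq C\eta^{-2nN^2}\delta^{4n}=C\delta^{4d+2}.
$$
The function $\alpha$ is $C/\delta$-Lipschitz in $z$. For small $\delta$, if $\alpha(z,V)\geq2\eta$, then $\alpha(\cdot,V)\geq\eta$ at distance $\delta^2$ or less from $z$, hence on a subset of $\mathcal Z$ of measure at least $\delta^{4d}/C$. So the set of $V\in\mathcal W$ such that $\sup_z\alpha(z,V)\geq2\eta$ has measure at most $C\delta^2$.

By the Borel--Cantelli lemma, for almost every $V\in\mathcal W$ and all small dyadic $\delta$, the left-hand side of \eqref{line} is at most $C\delta^\e$ for all $z$ and all $J'$. Since the weights have bounded variation, an integration by parts gives
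$$
\sup_{g\in\mG(0,m)}\Big|\int g\,(\mu_\delta-\mu_{2\delta})\Big|\leq C\delta^{s-n+\e}
$$
for each $m$. The exponent is positive, and Lemma \ref{criterion} shows that $\mu$ is diffuse. Theorem \ref{potentials} is proved.

\end{document}
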